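# Revealed Preference Across Scales: The Price of Assortment Size in Learning Low-Rank Choice Models

Claude

*Autonomous unpublished manuscript*

Kallus and Udell showed that a rank-$r$ matrix of logit preferences, for $m$ customer types and $n$ items, can be learned from $T$ choices out of random assortments. Up to a logarithm, their error is of order $\sqrt\eta$, where $\eta=r(m+n)/T$. The constant is polynomial in the assortment size and exponential in a bound $\gamma$ on the utilities. We determine how much of this guarantee survives when the bound is relaxed or removed.

Suppose we observe assortments of size $K$ and must predict choices from assortments of size $k\le K$. Without a utility bound, the minimax error is $\eta^{\min\{1/2,\,k/K\}}$ up to a logarithm. The square-root rate therefore survives exactly when $K\le 2k$. This is a special case of a formula that covers every distribution of assortment sizes, and whose lower bound holds for every non-adaptive design. With the utility bound and $K>2k$, the optimal factor in front of $\sqrt\eta$ is $e^{\gamma(K-2k)/(2K-2)}$. An adaptive design restores the square-root rate for every $K$.

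## 1. INTRODUCTION

A firm that learns preferences from transactions often uses them on assortments of a different size. It may log clicks on pages of ten items and then have to fill a slot that holds two. Under the multinomial logit (MNL) model this looks harmless, since one vector of utilities governs choices from assortments of all sizes.

Kallus and Udell [2016] prove a guarantee of this kind for a heterogeneous population. Each of $m$ types has its own MNL model on $n$ items, and the matrix of utilities has rank $r$ and entries bounded by $\gamma$. From $T$ choices out of random assortments of at most $K$ items, they recover the matrix with root mean squared error

$$O\left(\gamma e^{6\gamma}K^{3/2}\sqrt{\eta\log(m+n)}\right),\qquad \eta=\frac{r(m+n)}{T}.$$

With one more factor $e^\gamma$, this also bounds the average error in the choice probabilities for assortments of every size. They regard the utility bound as a technical device. One might therefore hope to predict choices at rate $\sqrt\eta$ with no dependence on $\gamma$.

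There is an obstruction. Suppose customers pick from their least favorite fraction $x$ of the items only when nothing else is offered. An assortment of size $k$ falls in that part of the catalogue with probability about $x^k$, but an observed assortment does so with probability about $x^K$. When $x^K=\eta$, the data contain only about one such observation per parameter, which suggests an error of $\eta^{k/K}$. We show that a refinement of this example is the worst case for every distribution of assortment sizes.

### 1.1. Related Work

*Low-Rank Choice Models.* Kallus and Udell [2020] extend their bound to a model with a no-purchase option. Oh et al. [2015] and Negahban et al. [2018] prove upper and lower bounds for comparisons, rankings and choices. These match up to logarithms when the utility range is treated as a constant.

*Assortment Size.* For a single MNL model with bounded utilities, Shah et al. [2016] and Vojnović and Yun [2017] find that the size of the choice sets has little effect on the estimation error. Pfannschmidt et al. [2019] study generalization across set sizes experimentally. Our exponent $K/k$ plays the role of the transfer exponent of Hanneke and Kpotufe [2019].

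*Unbounded Utilities.* The closest work is by Chierichetti et al. [2026]. They learn a single unbounded MNL model on all assortments by querying pairs, and they separate adaptive from non-adaptive querying. Their lower bounds use widely separated utility levels to make most queries uninformative, as ours does. Alovisetti et al. [2026] show that when the whole catalogue is offered, the cost of ranking from winners scales with the inverse of the smallest winning probability. We know of no earlier minimax rate for unbounded utilities as a function of the observed and target sizes, even for a single MNL model.

### 1.2. Contributions

— Theorem 3.1 determines the minimax prediction error, within one logarithmic factor, for every distribution of observed sizes. Corollary 3.2 exhibits the transition at $K=2k$.

— Lemma 4.1, the main tool, compares the divergence between two MNL models across assortment sizes. It involves no bound on the utilities.

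— Theorem 5.1 finds the exact exponent of $\gamma$ on the bounded class of Kallus and Udell.

— Theorems 6.1 and 6.2 show that the lower bound needs both its dimension condition and its restriction to non-adaptive designs.

## 2. PROBLEM STATEMENT AND ALGORITHM

Let $n,T\ge2$ and $1\le r\le\min(m,n)$. Independently at each time $t\le T$, we draw a uniform type $i_t\in[m]$, a size $K_t$ from a law $\mu$ on $\{2,\dots,n\}$, and a uniform set $S_t\subseteq[n]$ of that size. We observe these together with a choice $j_t\sim p_{\Theta^\star}(\cdot\mid i_t,S_t)$, where

$$p_\Theta(j\mid i,S)=\frac{e^{\Theta_{ij}}}{\sum_{j'\in S}e^{\Theta_{ij'}}}.$$

This is the model of Kallus and Udell with the sign of $\Theta$ reversed. We call $e^{\Theta_{ij}}$ the *weight* of item $j$ for type $i$. Centering the rows of $\Theta$ changes no choice probability and does not increase the rank.

Fix a target size $2\le k\le n$. A predictor $\hat p$ assigns a distribution on $S$ to each pair $(i,S)$, and need not be an MNL model. Its error is

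$$\mathcal E_k(\hat p,p)=\mathbb E_{i,S}\,\mathrm{TV}\big(\hat p(\cdot\mid i,S),\,p(\cdot\mid i,S)\big),$$

where $i$ is a uniform type and $S$ is a uniform $k$-set. The minimax error is

$$R_k=\inf_{\hat p}\ \sup_{\operatorname{rank}\Theta^\star\le r}\mathbb E\,\mathcal E_k(\hat p,p_{\Theta^\star}).$$

*Discussion.* Total variation distance is the largest error in predicted expected revenue when item revenues lie in $[0,1]$. We use it because the Frobenius error cannot be controlled without a utility bound: $M\Theta$ and $2M\Theta$ become indistinguishable as $M\to\infty$.

Our main lower bound allows any *non-adaptive design*, meaning any joint law of $(i_t,S_t)_{t\le T}$ fixed before the choices are seen. Its size law $\mu$ is the law of $|S_t|$ for a uniform $t$.

*Algorithm.* Let $L_T(\Theta)=-\frac1T\sum_t\log p_\Theta(j_t\mid i_t,S_t)$. We take $\widehat\Theta$ to be any matrix of rank at most $r$ with

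$$L_T(\widehat\Theta)\le\inf_{\operatorname{rank}\Theta\le r}L_T(\Theta)+\frac1T. \tag{1}$$

This is the factored problem of Kallus and Udell without its penalty. It requires no knowledge of $k$, $\mu$ or the utility range. Our results concern sample complexity, and we do not claim that (1) can be solved in polynomial time.

Below, $c$ and $C$ are positive universal constants, $c_K$ and $C_K$ depend only on $K$, and $\Lambda=\log(mnT)$.

## 3. MAIN RESULT

Three quantities determine the rate.

— *Parameters per observation.* As above, $\eta=r(m+n)/T$.

— *Frequency in the target.* Let $B_k(s)=\binom sk/\binom nk$. This is the probability that a uniform $k$-set lies within $s$ given items, such as a customer's $s$ least favorite.

— *Frequency in the data.* Let $J(s)=\mathbb E_{K\sim\mu}\big[\min\{1,K/k\}^2B_K(s)\big]$. The squared factor reflects the chance that an observed assortment contains two of the best $s/k$ among those $s$ items.

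With the convention $\eta/0=\infty$, define

$$\Psi=\max_{k\le s\le n}B_k(s)\min\left\{1,\sqrt{\eta/J(s)}\right\}.$$

**THEOREM 3.1.** *For every size law $\mu$ and every target size $k$, the following hold.*

*(a) The estimator (1) satisfies $\mathbb E\,\mathcal E_k(p_{\widehat\Theta},p_{\Theta^\star})\le C\Lambda\Psi$ for every $\Theta^\star$ of rank at most $r$.*

*(b) Suppose $r\ge3$ and $\min(m,n)\ge8kr\,\Psi^{-1/k}$. For every non-adaptive design with size law $\mu$ and every predictor $\hat p$, some $\Theta^\star$ of rank at most $r$ has $\mathbb E\,\mathcal E_k(\hat p,p_{\Theta^\star})\ge c\Psi$.*

Taking $s=n$ shows that $\Psi\ge\min\{1,\sqrt\eta\}$. For $m=n=d$, the condition in (b) therefore holds throughout the range $T\le d^2\log d$ considered by Kallus and Udell, provided $8kr\le d^{3/4}(\log d)^{-1/4}$.

**COROLLARY 3.2.** *Suppose every assortment has size $K$, $r\ge3$, $\eta\le1$, and*

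$$\min(m,n)\ge16(kr+K^2)\,\eta^{-1/K}. \tag{2}$$

*Then $c\psi\le R_k\le C\Lambda\psi$, where*

$$\psi=\begin{cases}\min\{1,(k/K)\sqrt\eta\}&\text{if }K\le k,\\ \sqrt\eta&\text{if }k\le K\le2k,\\ \eta^{k/K}&\text{if }K\ge2k.\end{cases}$$

Observing assortments that are too small costs a factor $(k/K)^2$ in sample size. Observing assortments that are too large changes the exponent: error $\varepsilon$ requires $r(m+n)(c/\varepsilon)^{K/k}$ observations. For $k=2$ and a small constant $\varepsilon$, this exceeds $mn$ once $K$ is a large enough multiple of $\log\min(m,n)$.

The general formula also guides experimental design. If $\mu$ is uniform on the powers of two in $[2,n]$, then $J(s)\ge B_k(s)/(4\log_2n)$. Hence $\Psi\le2\sqrt{\eta\log_2n}$ for all $k$ simultaneously.

## 4. PROOF OF MAIN RESULT

For two MNL models $p,q$ on $[n]$, define

$$D(S)=1-\Big(\sum_{j\in S}\sqrt{p(j\mid S)\,q(j\mid S)}\Big)^2,$$

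and let $D_K$ be its mean over uniform $K$-sets. We write $D(i,S)$ when the two models are the $i$th rows of $\Theta^\star$ and $\widehat\Theta$. We use the standard bound $\mathrm{TV}\le\sqrt D$ and three further facts.

First, Lagrange's identity gives

$$D(S)=\sum_{A\subseteq S,\ |A|=2}D(A)\,p(A\mid S)\,q(A\mid S). \tag{3}$$

Second, let $S\subseteq S^+$, $\alpha=p(S\mid S^+)$ and $\beta=q(S\mid S^+)$. By Cauchy–Schwarz,

$$\sqrt{1-D(S^+)}\le\sqrt{\alpha\beta(1-D(S))}+\sqrt{(1-\alpha)(1-\beta)}\le\sqrt{1-\alpha D(S)}.$$

Hence, and likewise with $q$ in place of $p$,

$$D(S^+)\ge p(S\mid S^+)\,D(S). \tag{4}$$

Third, if $p$ and $q$ have utility vectors $\theta$ and $\theta+\xi$, Taylor's theorem for the log-partition function gives

$$\mathrm{KL}\big(p(\cdot\mid S)\,\|\,q(\cdot\mid S)\big)\le\frac12\max_{0\le u\le1}\sum_{j\in S}p_{\theta+u\xi}(j\mid S)\,\xi_j^2. \tag{5}$$

The argument rests on three lemmas, which are proved in Sec. 8.

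**LEMMA 4.1.** *Let $p,q$ be MNL models and let $S$ be a uniform $k$-set. There is a random variable $\sigma\in\{k,\dots,n\}$, defined jointly with $S$, such that $\mathbb P(\sigma\le s)=B_k(s)$ and, for every $2\le K\le n$,*

$$D_K\ge\min\left\{1,\frac{K(K-1)}{k(k-1)}\right\}\mathbb E\left[D(S)\frac{B_K(\sigma)}{B_k(\sigma)}\right].$$

**LEMMA 4.2.** *If the pairs $(i_t,S_t)$ are drawn independently from any law $Q$, the estimator (1) satisfies $\mathbb E\,\mathbb E_{(i,S)\sim Q}D(i,S)\le C\eta\Lambda$.*

**LEMMA 4.3.** *Let $w\le s\le n$. Partition $[n]$ into blocks $W_1,\dots,W_G$ of size $w$ and at most one smaller block. There are vectors $u_0,\dots,u_G,y_1,\dots,y_n\in\mathbb R^2$ with the following properties. The scores $\langle u_0,y_j\rangle$ are distinct. For $g\ge1$, the scores $\langle u_g,y_j\rangle$ are equal on $W_g$ and have no other ties, and the number of items scoring above $W_g$ lies in $[n-s,\,n-s+w)$.*

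We also use Assouad's lemma combined with Pinsker's inequality [Tsybakov 2009, Ch. 2], in the following form. Let $\omega$ be uniform on $\{\pm1\}^N$, let the data have law $P_\omega$, and let $\omega^l$ be $\omega$ with bit $l$ flipped. If $\mathrm{KL}(P_\omega\|P_{\omega^l})$ averages at most $1/2$ over $\omega$ and $l$, then every estimate of $\omega$ has at least $N/4$ wrong bits in expectation.

PROOF (THEOREM 3.1(a)). Condition on the data, and let $\bar D$ be the mean of $D(i,S)$ under the sampling law. Apply Lemma 4.1 to each type, and average over types and over $K\sim\mu$. Since $K(K-1)\ge K^2/2$,

$$\mathbb E\left[D(i,S)\frac{J(\sigma)}{B_k(\sigma)}\right]\le2\bar D,$$

where $S$ is now a uniform $k$-set.

Because $B_k$ is the distribution function of $\sigma$, we have $\mathbb P(B_k(\sigma)\le y)\le y$ for all $y\ge0$. So the event $F=\{B_k(\sigma)>\Psi\}$ fails with probability at most $\Psi$. On $F$, the definition of $\Psi$ forces $B_k(\sigma)^2\eta/J(\sigma)\le\Psi^2$. Therefore

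$$\mathbb E\left[\mathbf 1_F\frac{B_k(\sigma)}{J(\sigma)}\right]\le\frac{\Psi^2}{\eta}\,\mathbb E\frac{\mathbf 1_F}{B_k(\sigma)}\le\frac{\Psi^2}{\eta}\int_0^{1/\Psi}\min\{1,1/y\}\,dy\le\frac{2\Lambda\Psi^2}{\eta},$$

where the last step uses $\Psi\ge T^{-1/2}$. By Cauchy–Schwarz,

$$\mathcal E_k\le\Psi+\mathbb E\big[\mathbf 1_F\sqrt{D(i,S)}\big]\le\Psi+2\Psi\sqrt{\Lambda\bar D/\eta}.$$

Take expectations, and apply Jensen's inequality and Lemma 4.2. □

PROOF (THEOREM 3.1(b)). Let $s$ attain the maximum defining $\Psi$, and put

$$\delta=\tfrac1{12}\min\{1,\sqrt{\eta/J(s)}\},\qquad\rho=r-2.$$

Since $(s/n)^k\ge B_k(s)\ge\Psi$, the hypothesis gives $s\ge8kr$ and $m\ge8krn/s$.

*Construction.* Let $w$ be the largest multiple of $2\rho$ not exceeding $s/(4k)$. Then $w\ge s/(8k)$, and $G=\lfloor n/w\rfloor$ satisfies $n/(2w)\le G\le m/r$. Let $h$ be the largest multiple of $\rho$ with $Gh\le m$, so that $Gh\ge m/2$. Take disjoint groups $I_1,\dots,I_G$ of $h$ types each, and take the blocks and vectors of Lemma 4.3.

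Cut each rectangle $I_g\times W_g$ into a grid of equal cells. Use cells of shape $1\times(w/\rho)$ if $m\ge n$, and $(h/\rho)\times2$ otherwise. The total number of cells is

$$N\ge\rho\max(m,n)/4\ge r(m+n)/24.$$

Given $\omega\in\{\pm1\}^N$, fill the left half of cell $l$ with $\delta\omega_l$ and its right half with $-\delta\omega_l$. Each grid has $\rho$ rows or $\rho$ columns of cells, so each filled rectangle factors as $U_gV_g^T$ with inner dimension $\rho$. Stack the $U_g$ and the $V_g$, using zero rows for leftover types and items. The product $\Delta^\omega$ has rank at most $\rho$ and agrees with all the rectangles. Set

$$\Theta_{ij}=M\langle u_{g(i)},y_j\rangle+\Delta^\omega_{ij},$$

where $g(i)$ is the group of type $i$, or $0$ if it has none. This matrix has rank at most $r$.

As $M\to\infty$, the choice probabilities converge to a limit $p^\omega$. In the limit a customer picks among the highest-scoring items offered, with probabilities proportional to $e^{\Delta^\omega_{ij}}$. The sample space is finite, so the expected error of any predictor converges too. It therefore suffices to prove the bound for the models $p^\omega$. We relabel their items by a uniformly random permutation, which we reveal to the learner as part of the data.

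*Information.* Call an observation informative if its type lies in some $I_g$ and its assortment contains at least two items of $W_g$ and no item scoring above $W_g$. In every other observation the choice is deterministic and does not depend on $\omega$.

The items not scoring above $W_g$ lie in a set of size $s$. After relabeling, an assortment of size $K$ is thus informative with probability at most

$$B_K(s)\min\left\{1,\tbinom K2(w/s)^2\right\}\le B_K(s)\min\{1,K/k\}^2.$$

So the expected number of informative observations is at most $TJ(s)$.

Consider an informative observation $(i,S)$. By (5), flipping a cell that meets row $i$ costs at most $2\delta^2e^{2\delta}$ times the fraction of $S\cap W_g$ lying in that cell. Other cells cost nothing, so the sum over cells is at most $3\delta^2$. The average divergence in Assouad's lemma is therefore at most

$$3\delta^2TJ(s)/N\le72\,\delta^2J(s)/\eta\le1/2.$$

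*Separation.* Fix $i\in I_g$. At least $s-2w$ items score below $W_g$, and a union bound gives

$$\tbinom{s-2w}{k-2}\ge(1-2wk/s)\tbinom{s-2}{k-2}\ge\tfrac12\tbinom{s-2}{k-2}.$$

A uniform $k$-set therefore consists of two items $a,b\in W_g$ and $k-2$ lower items with probability at least

$$\frac12\binom w2\frac{k(k-1)}{s(s-1)}B_k(s)\ge\frac{B_k(s)}{1024}.$$

On this event the pair $\{a,b\}$ is uniform in $W_g$.

Suppose the cells where $\omega$ and $\omega'$ differ cover a fraction $f_i$ of $\{i\}\times W_g$. Row $i$ of $\Delta^\omega-\Delta^{\omega'}$ takes each of the values $\pm2\delta$ on a fraction $f_i/2$ of $W_g$, and is zero on the rest. It thus takes different values at $a$ and $b$ with probability at least $f_i/2$. In that case the two log-odds of $a$ against $b$ lie in $[-1,1]$ and differ by at least $2\delta$, so the total variation distance is at least $\delta/3$. The cells have equal area and the groups contain at least half the types, so

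$$\mathcal E_k(p^\omega,p^{\omega'})\ge c\,\delta B_k(s)\,\frac{\#\{l:\omega_l\ne\omega_l'\}}{N}.$$

Given $\hat p$, let $p^{\hat\omega}$ be the nearest model in the family. Then $\mathcal E_k(p^{\hat\omega},p^\omega)\le2\mathcal E_k(\hat p,p^\omega)$. By Assouad's lemma, the average error of $\hat p$ is at least a constant times $\delta B_k(s)=\Psi/12$. □

PROOF (COROLLARY 3.2). From $B_j(s)=\prod_{l<j}\frac{s-l}{n-l}$ we get

$$B_j(s)\le(s/n)^j,\qquad\text{and}\qquad B_j(s)\ge\tfrac12(s/n)^j\ \text{ if }s\ge j^2. \tag{6}$$

If $K\le k$, then $B_k\le B_K\le1$. The maximum defining $\Psi$ is attained at $s=n$, and $\Psi=\psi$.

If $K\ge k$, the terms with $s\le n\eta^{1/K}$ are at most $\eta^{k/K}\le\psi$. The other terms have $s\ge K^2$ and are at most $\sqrt{2\eta}\,(s/n)^{k-K/2}\le\sqrt2\,\psi$. Conversely, the term $s=n$ equals $\sqrt\eta$, and the term $s=\lfloor n\eta^{1/K}\rfloor$ is at least $\eta^{k/K}/4$.

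In all cases $\eta^{k/K}/4\le\psi/4\le\Psi\le\sqrt2\,\psi$. In particular, (2) implies the hypothesis of Theorem 3.1(b). □

## 5. BOUNDED UTILITIES

We return to the class studied by Kallus and Udell. Let $R_k^\gamma$ be the minimax error over matrices with rank at most $r$, zero row sums, and $\|\Theta\|_\infty\le\gamma$. For $K\le2k$, Corollary 3.2 already gives a square-root rate that is free of $\gamma$. The next theorem treats the remaining case.

**THEOREM 5.1.** *Assume the hypotheses of Corollary 3.2, with $K>2k$, $m\ge n$ and $\gamma\ge1$. Then $c_K\psi_\gamma\le R_k^\gamma\le C_K\Lambda\psi_\gamma$, where*

$$\psi_\gamma=\min\left\{\eta^{k/K},\ e^{\gamma\frac{K-2k}{2K-2}}\sqrt\eta\right\}.$$

*The estimator (1) attains the upper bound.*

The slow rate thus requires only utilities of size $\log(1/\eta)$. For example, Kallus and Udell use $K=10$ in their experiments. The minimax error for predicting pairwise choices from such data is $\min\{\eta^{1/5},e^{\gamma/3}\sqrt\eta\}$, up to a logarithm.

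PROOF. Put $x=\max\{\eta^{1/K},e^{-\gamma/(K-1)}\}$. Then $\psi_\gamma=x^{k-K/2}\sqrt\eta$, and (2) gives $xn\ge16(kr+K^2)$.

*Lower bound.* Let $\rho=r-2$, and let $w$ be the largest multiple of $2\rho$ not exceeding $xn/2$, so that $w\ge xn/4$. Fix a set $W$ of $w$ items. Cut $[m]\times W$ into $N=m\rho\ge r(m+n)/6$ cells of shape $1\times(w/\rho)$. Fill them as in Sec. 4, with

$$\delta=\tfrac1{12}\sqrt{\eta/(Kx^K)}\le\tfrac1{12},$$

and put $\Delta^\omega=0$ elsewhere. The matrix

$$\Theta_{ij}=\Delta^\omega_{ij}-(\gamma-\tfrac12)\left(\mathbf 1\{j\in W\}-w/n\right)$$

lies in the bounded class.

If an observed set $S$ lies in $W$, its divergences summed over cells are at most $3\delta^2$, as before. Otherwise each item of $S\cap W$ has choice probability at most $2e^{-\gamma}$ along the segment in (5), and the sum is at most $4\delta^2|S\cap W|e^{-\gamma}$. The expected sum is therefore at most

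$$\delta^2(3x^K+4Kxe^{-\gamma})\le5K\delta^2x^K.$$

Multiplying by $T/N$ gives less than $1/2$, so Assouad's lemma applies.

A uniform $k$-set lies in $W$ with probability at least $c_Kx^k$. Given this, row $i$ of $\Delta^\omega-\Delta^{\omega'}$ is nonconstant on the set with probability at least $f_i/2$, where $f_i$ is as in Sec. 4. Then some log-odds differ by at least $2\delta$, while all choice probabilities are at least $1/(2k)$. So the total variation distance is at least $\delta/(2k)$. As in Sec. 4, we conclude that $R_k^\gamma\ge c_Kx^k\delta$, which is the claimed bound.

*Upper bound.* If $x=\eta^{1/K}$, use Corollary 3.2. Otherwise $x^{K-1}=e^{-\gamma}$. By Lemma 4.2 and Jensen's inequality, it suffices to prove for each type that

$$\mathbb E\sqrt{D(S)}\le C_K\,x^{k-K/2}\sqrt{D_K}, \tag{7}$$

where $S$ is a uniform $k$-set. Label the items so that the true utilities satisfy $\theta_1\le\dots\le\theta_n$, and write the estimated utilities as $\theta+\xi$. Let $s=\lfloor xn/4\rfloor\ge K^2$ and $b=\max S$. We treat the sets with $b>s$ and those with $b\le s$ separately.

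Suppose $b>s$. By (6), a uniform $K$-superset $S^+$ of $S$ lies in $[b]$ with probability $B_K(b)/B_k(b)\ge\frac12(b/n)^{K-k}$. In that case $p(S\mid S^+)\ge1/K$, so (4) gives

$$\mathbb E\big[D(S)(b/n)^{K-k};\,b>s\big]\le2KD_K.$$

Also $\mathbb P(b=j)\le(k/j)(j/n)^k$. Since $K>2k$, summing over $j>s$ gives

$$\mathbb E\big[(b/n)^{k-K};\,b>s\big]\le k(s/n)^{2k-K}.$$

By Cauchy–Schwarz, these sets contribute at most the right side of (7).

For sets inside $[s]$, we compare each item with a reference item of moderate utility. Let $j_0\ge2s$ minimize $\theta_j+(K-1)\log(n/j)$ over $j\ge2s$, and call the minimum $H$. Since $\sum_{j\le n}\log(n/j)\le n$,

$$0=\sum_j\theta_j\ge-2s\gamma+(n-2s+1)H-(K-1)n.$$

Now $x\gamma\le K-1$ and $2s\le xn/2\le n/2$. It follows that $H\le3K$, that is,

$$e^{-\theta_{j_0}}(j_0/n)^{K-1}\ge e^{-3K}. \tag{8}$$

Put $\varphi(a,z)=\min\{1,|\xi_a-\xi_z|\}$. In terms of the choice probabilities on the pair $\{a,z\}$,

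$$D(\{a,z\})=\max\{p_aq_z,\,p_zq_a\}\big(1-e^{-|\xi_a-\xi_z|/2}\big)^2.$$

Therefore

$$\tfrac1{36}e^{-|\theta_a-\theta_z|}\varphi(a,z)^2\le D(\{a,z\})\le\varphi(a,z)^2. \tag{9}$$

With probability at least $c_Kx(j_0/n)^{K-1}$, a uniform $K$-set has one item $a$ in $[s]$ and all its other items in $\{s+1,\dots,j_0\}$. Given this event, $a$ is uniform on $[s]$ and independent of the set's largest item $z$. The pair $\{a,z\}$ has choice probability at least $1/K$. By (4), (9) and (8),

$$D_K\ge c_K\,x\,(j_0/n)^{K-1}e^{-\gamma-\theta_{j_0}}\,\mathbb E\varphi(a,z)^2\ge c_K\,x^K\,\mathbb E\varphi(a,z)^2.$$

By (3), (9) and the triangle inequality for $\varphi$,

$$\mathbb E[D(S)\mid b\le s]\le4\tbinom k2\,\mathbb E\varphi(a,z)^2\le C_Kx^{-K}D_K.$$

Since $\mathbb P(b\le s)\le x^k$, these sets also contribute at most the right side of (7). □

## 6. LIMITS OF THE LOWER BOUND

We first show that condition (2) marks a real boundary. Beyond it, low rank no longer helps.

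**THEOREM 6.1.** *Let every assortment have size $K>2k$. Some predictor has expected error at most*

$$C_K\Lambda^2\big[(mn/T)^{k/(K-1)}+n^{-k}\big]$$

*for every $\Theta^\star$, whatever its rank. Suppose also that $r\ge3$, that $\eta\le1$, and that (2) holds when $r$ is replaced by $3$, including in $\eta$. Then $c_K\phi\le R_k\le C_K\Lambda^2\phi$, where*

$$\phi=\min\big\{\eta^{k/K},\ (mn/T)^{k/(K-1)}\big\}.$$

Up to logarithms and factors depending on $K$, error $\varepsilon$ therefore costs $\min\{r(m+n),\,\varepsilon^{1/k}mn\}\cdot\varepsilon^{-K/k}$ observations. The saving from low rank shrinks as the required accuracy grows.

PROOF. We may assume $T\ge2\Lambda$, since otherwise the first claim is trivial. Start with $A_{i,0}=[n]$ for each type, and put $n_l=\lceil n/2^l\rceil$. Run rounds $l=0,1,\dots$ while $n_l\ge2K^2$. There are at most $2\Lambda$ rounds, and each receives $T'=\lfloor T/(2\Lambda)\rfloor$ fresh observations.

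In round $l$, keep the observations with $S_t\subseteq A_{i_t,l}$. Fit the $m\times n_l$ matrix of surviving utilities by (1), with no restriction on rank. Let $A_{i,l+1}$ consist of the $n_{l+1}$ items of $A_{i,l}$ with the lowest fitted utilities. Use this fit to predict on the sets that lie in $A_{i,l}$ but not in $A_{i,l+1}$.

The number $T_l$ of observations kept is binomial, so $\mathbb E[1/(T_l+1)]\le1/(T'B_K(n_l))$. Put $x_l=n_l/n$. By Lemma 4.2 and (6), the expected mean of $D$ over $K$-subsets of the sets $A_{i,l}$ is at most $C\Lambda^2(mn/T)x_l^{1-K}$.

Suppose $S$ is predicted in round $l$. A uniform $K$-superset within $A_{i,l}$ takes all its added items from $A_{i,l+1}$ with probability at least $4^{-K}$. The fitted model then gives $S$ probability at least $1/K$. By (4), applied with the fitted model, round $l$ contributes an error of at most

$$C_K\Lambda\,x_l^k\min\left\{1,\sqrt{(mn/T)\,x_l^{1-K}}\right\}\le C_K\Lambda\,(mn/T)^{k/(K-1)}.$$

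Here we used $\min\{1,\sqrt y\}\le y^{k/(K-1)}$. The sets that are never predicted have probability at most $(2K^2/n)^k$. This proves the first claim.

Condition (2) at rank 3 implies $T\le mn^K$, so the term $n^{-k}$ is absorbed. It also implies $n\eta^{1/K}\ge K^2$, which is all that the upper bound in Corollary 3.2 uses. Hence $R_k\le C_K\Lambda^2\phi$.

For the lower bound, let $r'\le r$ be the largest rank satisfying (2), and put $\eta'=r'(m+n)/T$. Corollary 3.2 gives $R_k\ge c(\eta')^{k/K}$, which suffices if $r'=r$. Otherwise (2) fails at $r'+1$, so $\min(m,n)\le C_Kr'(\eta')^{-1/K}$. Then $mn/T\le C_K(\eta')^{(K-1)/K}$, and again $R_k\ge c_K\phi$. □

We next show that adaptivity removes the exponential cost of large assortments. The firm first finds items that a customer dislikes, and then uses them as padding.

**THEOREM 6.2.** *Let $k<K\le n$ and $T\le mn^2$. With uniformly arriving types, there are an adaptive design offering only $K$-sets and a predictor whose expected error is at most $CK^2\Lambda\sqrt\eta$ for every $\Theta^\star$ of rank at most $r$.*

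PROOF. We may assume $K^2\Lambda\sqrt\eta\le1/800$. Put $\nu=T/m\ge1/\eta$ and $P=\lceil\sqrt\nu\rceil$, so that $K\le P\le n$.

During the first $\lfloor T/2\rfloor$ arrivals, treat each type separately. Draw a uniform pool of $P$ items, and place $K-1$ of them in a set $Z$. For each remaining pool item $j$, offer $Z\cup\{j\}$ to the next $\lceil64K^2\Lambda\rceil$ arrivals of the type. If $j$ is chosen with frequency at most $1/(4K)$, it replaces the most frequently chosen item of $Z$. Otherwise discard $j$.

This needs at most $\nu/6$ arrivals of the type. By Chebyshev's inequality, they occur except with probability $12/\nu$. By Hoeffding's inequality, all frequencies are within $1/(8K)$ of the true probabilities except with probability $2/\nu$.

Assume both events, and write $v$ for the type's weights. Each replacement decreases the total weight $v(Z)$. Each discarded or replaced item had choice probability at least $1/(8K)$. The final set therefore satisfies $v(Z)\le8Kv_a$ for every pool item $a\notin Z$.

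Call an item $a\in[n]$ *good* if $a\notin Z$ and $v(Z)\le8Kv_a$. At least one of the $K$ lightest pool items is good. In the catalogue ordered by weight, the $K$th lightest pool item has expected position $K(n+1)/(P+1)\le Kn/P$. A uniform item thus fails to be good with probability at most

$$K/P+K/n+14/\nu\le CK\sqrt\eta.$$

For each remaining arrival, draw a uniform $k$-set $S$ and extend it to a $K$-set $S^+$ by a fixed rule that uses items of the type's $Z\setminus S$ first. Offer $S^+$, and compute (1) from these observations alone.

If $S$ contains a good item, then $S^+\subseteq S\cup Z$ and $p(S\mid S^+)\ge1/(9K)$. By (4), $D(i,S)\le9K\,D(i,S^+)$. Lemma 4.2, applied conditionally on the first phase, bounds the expected error by $CK\sqrt\eta+C\sqrt{K\eta\Lambda}$. □

## 7. CONCLUSION

For predicting choices, the utility bound in the low-rank MNL model can be dropped when the observed assortments are at most twice the target size. Beyond that threshold, the square-root rate carries a factor exponential in the utility range, with the exponent given in Theorem 5.1. Without a bound, every non-adaptive design pays a sample cost exponential in $K/k$. Varying the assortment size, or padding assortments adaptively, avoids this cost.

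We leave open the logarithmic gaps, the bounded case with $n\gg m$, and whether these rates can be attained in polynomial time.

## 8. PROOFS OF PRELIMINARY LEMMAS

PROOF (LEMMA 4.1). We use the classical representation of the MNL model by independent clocks [Yellott 1977]. Give each item $j$ an exponential time $\tau_j$ whose rate is its weight under $p$, independently of everything else. For a set $A$, let

$$\mathcal L(A)=\{j\in[n]:\tau_j\ge\min_{a\in A}\tau_a\}.$$

For fixed $A\subseteq A'$, the event $A'\subseteq\mathcal L(A)$ says that the first clock of $A'$ belongs to $A$. It has probability $p(A\mid A')$.

Define $\sigma=|\mathcal L(S)|$. Then $\sigma\le s$ exactly when $S$ lies among the $s$ slowest items, so $\mathbb P(\sigma\le s)=B_k(s)$.

We need one counting fact. If an $a$-set lies in a given $s$-set, then a uniform $b$-superset of it lies in that $s$-set with probability $B_b(s)/B_a(s)$.

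Suppose $K\ge k$, and let $S^+$ be a uniform $K$-superset of $S$. By (4) and the counting fact,

$$D_K\ge\mathbb E\big[D(S)\,\mathbf 1\{S^+\subseteq\mathcal L(S)\}\big]=\mathbb E\left[D(S)\frac{B_K(\sigma)}{B_k(\sigma)}\right].$$

Suppose $K<k$. Draw a uniform chain $A\subseteq S^-\subseteq S$ of sizes $2$, $K$ and $k$. Let $g(s)=B_K(s)/B_k(s)$ for $s\ge k$, and $g(s)=0$ otherwise.

Given $S$, the identity of its first clock is independent of that clock's time and of the clocks outside $S$. It is therefore independent of $\sigma$. When the first clock belongs to $A$, we have $\mathcal L(S)=\mathcal L(A)$. So (3) gives

$$\mathbb E[D(S)g(\sigma)]=\binom k2\,\mathbb E\big[D(A)\,q(A\mid S)\,\mathbf 1\{S\subseteq\mathcal L(A)\}\,g(|\mathcal L(A)|)\big].$$

Bound $q(A\mid S)$ by $q(A\mid S^-)$, and average over $S$ given $A$, $S^-$ and the clocks. By the counting fact, this averaging cancels the factor $g$ wherever $g$ is nonzero. Hence

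$$\mathbb E[D(S)g(\sigma)]\le\binom k2\,\mathbb E\big[D(A)\,q(A\mid S^-)\,\mathbf 1\{S^-\subseteq\mathcal L(A)\}\big]=\frac{\binom k2}{\binom K2}D_K.$$

The last step is (3) applied to $S^-$. □

PROOF (LEMMA 4.2). The proof combines the bracketing argument for maximum likelihood [Wong and Shen 1995] with sign-pattern counting, which Srebro et al. [2004] applied to low-rank matrices. We use the following bound [Warren 1968; Goldberg and Jerrum 1995]. If $M\ge V$, then $M$ real polynomials of degree at most two in $V$ variables realize at most $(16eM/V)^V$ sign patterns in $\{-,0,+\}^M$.

Let $\beta=1/(2n^2T^2)$. Group the matrices of rank at most $r$ into classes according to the signs of

$$\Theta_{ia}-\Theta_{ib}-\log(l\beta),\qquad i\in[m],\quad a,b\in[n],\quad1\le l\le1/\beta.$$

These are polynomials of degree at most two in the $r(m+n)$ entries of a factorization of $\Theta$. So the number $\mathcal N$ of classes satisfies $\log\mathcal N\le Cr(m+n)\Lambda$.

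Two matrices in the same class have the same heaviest items for every $(i,S)$. Their weights relative to such an item differ by at most $\beta$, so their choice probabilities differ by at most $2n\beta$.

For a class $\mathcal C$, let $\bar p_{\mathcal C}=\sup_{\Theta\in\mathcal C}p_\Theta$. Let $A_{\mathcal C}$ be the expectation of $\sqrt{\bar p_{\mathcal C}/p_{\Theta^\star}}$ at one observation. Then

$$Y_{\mathcal C}=A_{\mathcal C}^{-T}\prod_{t=1}^T\sqrt{\frac{\bar p_{\mathcal C}(j_t\mid i_t,S_t)}{p_{\Theta^\star}(j_t\mid i_t,S_t)}}$$

has mean one. If $\widehat{\mathcal C}$ is the class of $\widehat\Theta$, Jensen's inequality gives

$$\mathbb E\log Y_{\widehat{\mathcal C}}\le\log\mathbb E\sum_{\mathcal C}Y_{\mathcal C}=\log\mathcal N.$$

By (1), the product in $Y_{\widehat{\mathcal C}}$ is at least $e^{-1/2}$. Since $\bar p_{\widehat{\mathcal C}}\le p_{\widehat\Theta}+2n\beta$,

$$A_{\widehat{\mathcal C}}\le\mathbb E_Q\sqrt{1-D}+\sqrt{2n^2\beta}\le1-\tfrac12\mathbb E_QD+\tfrac1T.$$

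Hence $\log Y_{\widehat{\mathcal C}}\ge\frac T2\mathbb E_QD-\frac32$. Taking expectations proves the lemma. □

PROOF (LEMMA 4.3). Give the blocks distinct centers $z_b$ on the unit circle, and score the centers by $\langle u,z_b\rangle$. As $u$ rotates from $z_g$ to $-z_g$, the center $z_g$ goes from highest to lowest. The other centers overtake it one at a time, since no three are collinear.

The number of items in higher blocks thus goes from $0$ to $n-w\ge n-s$ in steps of at most $w$. So it lies in $[n-s,\,n-s+w)$ on some open arc of directions. Choose $u_g$ in this arc. Also choose a direction $u_b$ for the smaller block, if there is one, and a direction $u_0$. By avoiding finitely many directions at each step, we can make all these vectors pairwise nonparallel, with each giving distinct scores to the centers.

For item $j$ in block $b$, put $y_j=z_b+\varepsilon j\,u_b^\perp$, where $u_b^\perp$ is a unit vector orthogonal to $u_b$. The items of a block are tied in the block's own direction and separated in every other chosen direction. For small $\varepsilon>0$, the order between blocks is unchanged. □
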